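# Adaptive estimation of a continuous-discrete conditional density with many categories: exact rates by pooling wavelet estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate, under the $\mathbb L_p$ risk with $1\le p<\infty$, the density of a vector in $[0,1]^d$ given one of $K$ categories. The conditional densities lie in a common unknown Besov ball $\mathbf B^s_{r,q}(M)$ with $s>d/r$. We construct an adaptive estimator that borrows observations from similar categories without being told which they are. Its oracle inequality has a constant that depends neither on $K$ nor on the probabilities of the categories, and it contains and sharpens a theorem of Chesneau and Doosti. Suppose that the categories have comparable probabilities and expected counts at least one, and that $k\le K/2$ of them are within distance $b$ of the target. We then determine the minimax risk up to constants, for all $K$, $k$ and $b$, and show that the estimator attains it. The construction enumerates the subsets and orderings of the categories, so it is of theoretical interest only.

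**AMS 2000 subject classifications:** 62G07, 62G20.

**Keywords and phrases:** Conditional density estimation, Minimax rates, Pooling, Wavelet methods.

## 1. Introduction

A density conditional on a discrete variable becomes hard to estimate when that variable has many values, because each value is seen rarely. Let $(\mathbf X_1,\mathbf Y_1),\dots,(\mathbf X_n,\mathbf Y_n)$ be *iid*, with $\mathbf X_1\in[0,1]^d$ and $\mathbf Y_1$ in a finite set such as $\{0,\dots,\nu\}^{d_*}$. Write $\rho_y=P(\mathbf Y_1=y)>0$, and let $g_y$ be the density of $\mathbf X_1$ given $\mathbf Y_1=y$. We want to estimate $g_m$ for a given category $m$, whose expected count is $N=n\rho_m$.

Chesneau and Doosti (2016) divide a hard thresholding estimator of the joint density by an empirical frequency. They need a known upper bound on the joint density and a known lower bound on the $\rho_y$. Up to logarithms, their rates are those of ordinary density estimation, for which see Donoho *et al.* (1996), Goldenshluger and Lepski (2014) and Sart (2021). Any such method applied to category $m$ alone is limited to the minimax rate $\Theta(N)$ for $N$ observations.

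To do better one must use the other categories. The kernels of Li and Racine (2003) smooth across them, and Norets and Pelenis (2022) exploit smoothness along ordered discrete coordinates. The closest works on unstructured similarity are Blanchard *et al.* (2024), on many mean vectors under quadratic loss, and Chakraborty and Maity (2026), on the cost of not knowing the biases of several sources for a finite-dimensional parameter.

Suppose that $K$ categories have comparable probabilities, expected counts at least one, and densities in a Besov ball with $s>d/r$. Suppose also that $k\le K/2$ unknown categories are within $\mathbb L_p$ distance $b$ of $g_m$. We prove that the minimax risk is of order
$$\Theta(kN)+\Gamma\big(N,\ln(eK/k)\big)+\min\{b^p,\Theta(N)\},$$
with $\Gamma$ given in (3.2). One estimator attains this rate without knowing $k$, $b$, the ball or the $\rho_y$. The middle term is the price of finding the similar categories. For $p>2$ it is not a parametric term: its exponent depends on the smoothness, and it changes form when $\ln(K/k)$ exceeds $\ln N$. To our knowledge this rate is new. We claim no novelty for the case of a single category.

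The construction draws on several existing ideas:

- thresholds that depend on the rank of a coefficient (Abramovich *et al.*, 2006);
- sleeping experts (Freund *et al.*, 1997), used to obtain guarantees on many groups at once by Tosh and Hsu (2022) and, with fast rates, by Sun *et al.* (2026);
- selection by pairwise tests (Birgé, 2006; see Goldenshluger, 2009, for $\mathbb L_p$);
- the use of a small trusted sample to choose from a list learned on untrusted data (Charikar *et al.*, 2017).

Our experts are $\mathbb L_p$ balls, and we aggregate them in the $\mathbb L_2$ distance. This keeps the estimation error and the selection error in different norms.

Section 2 fixes the notation. Section 3 gives the estimator and the results, and Section 4 discusses the rates. Section 5 contains the proofs.

## 2. Wavelet bases and Besov balls

We use a continuously differentiable tensor Daubechies basis of $\mathbb L_2([0,1]^d)$ with boundary correction (Meyer, 1992; Cohen *et al.*, 1993). Level $j\ge\tau$ has $Q_j$ elements, with $2^{jd}\le Q_j\le 2^{(j+1)d}$. The scaling functions are counted in level $\tau$. We use the following standard facts.

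- An element of level $j$ is supported in a cube of side $C2^{-j}$ and has $\mathbb L_p$ norm of order $2^{jd(1/2-1/p)}$. It has integral zero if $j>\tau$.
- The absolute values of the elements of level $j$ sum to at most $c_02^{jd/2}$. A combination of them with coefficient vector $\theta$ has $\mathbb L_p$ norm at most $C2^{jd(1/2-1/p)}\|\theta\|_{\ell_p}$.
- The projections onto the levels $j\le J$ are bounded on $\mathbb L_p$, uniformly in $J$.
- For $2<p<\infty$ there is $U\ge1$ such that $\|h\|_p\le U\|h'\|_p$ whenever each coefficient of $h$ is at most that of $h'$ in absolute value. For $p\le2$ we set $U=1$ and do not use this property.

Let $h^*_{j,1}\ge h^*_{j,2}\ge\cdots$ be the ordered absolute coefficients of $h$ at level $j$. Then
$$(h+h')^*_{j,l}\le h^*_{j,\lceil l/2\rceil}+h'^*_{j,\lceil l/2\rceil}.\tag{2.1}$$
Throughout, $1\le r,q\le\infty$, $s>d/r$ and $\sigma=s+d/2-d/r>d/2$. The Besov ball $\mathbf B(M)=\mathbf B^s_{r,q}(M)$ is defined by
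$$\|h\|_{\mathbf B}=\Big\|\big(2^{j\sigma}\|h^*_{j,\cdot}\|_{\ell_r}\big)_{j\ge\tau}\Big\|_{\ell_q}\le M .$$
Its elements are uniformly bounded.

## 3. Conditional density estimation

Fix $1\le p<\infty$ and a set $\mathcal M\ni m$ of $K$ categories from which the estimator may borrow. By default, $\mathcal M$ contains all categories. For nonempty $A\subset\mathcal M$, put $\Delta(A)=|A|\ln(2eK/|A|)$, so that $\sum_Ae^{-\Delta(A)}\le1$.

Let $n\ge3$, and split the sample into three parts of size $n'=\lfloor n/3\rfloor\ge n/5$. Let $V$ be the span of the levels $j\le J$, where $J\ge\tau$ is the least integer with $2^{Jd}\ge n$. All minimizers below are chosen measurably.

**Step 1: pooled wavelet estimators.** Let $n_A$ be the number of observations of the first part with label in $A$, and let $\mathbb P_A$ be the empirical mean over them. Sets with $n_A=0$ are ignored. We write $m$ for $\{m\}$, and set $\widehat g=1$ if $n_m=0$.

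Let $\mathcal T_{j,l}$ be the set of sums, with arbitrary signs, of $l$ distinct basis elements of level $j$. For $x>0$, define
$$v_{j,l}=\frac1{n_A}\Big(3\ln\frac{2eQ_j}{l}+\frac xl\Big),\qquad
\eta_{j,l}=\max_{l'\ge l}\ \max_{\psi\in\mathcal T_{j,l'}}\bigg\{2\sqrt{\frac{v_{j,l'}\mathbb P_A\psi^2}{l'}}+5c_02^{jd/2}v_{j,l'}\bigg\}.$$
At each level $j\le J$, rank the empirical coefficients under $\mathbb P_A$ by decreasing absolute value, and soft-threshold the $l$-th at $\eta_{j,\lceil l/2\rceil}$. Put $x_0=2p\ln(e+n_m)$. The resulting function is called $\widetilde g_A$ when $x=x_0$, and $\check g_A$ when $x=x_0+\Delta(A)$. Let $\eta^m_{j,l}$ be the thresholds of $\widetilde g_m$, and set
$$H=\min\{1+\|\widetilde g_m\|_\infty,\ \ln(e+n_m)\},\qquad \gamma=\frac1{16H^2},\qquad \mathcal F=\{u\in V:\|u\|_\infty\le H\}.$$

**Step 2: aggregation over subsets.** An expert is a pair $\xi=(A,i)$, $1\le i\le n$, for which
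$$\mathcal C_\xi=\{u\in\mathcal F:\|u-\widetilde g_A\|_p\le2^{-i}\}$$
is nonempty. It is *awake* at the categories of $A$, and its initial weight is $w_{\xi,1}=2^{-i}e^{-\Delta(A)}$. Let $\Pi_\xi$ be the $\mathbb L_2$ projection onto $\mathcal C_\xi$.

Number the second part by $t=1,\dots,n'$. For $y\in\mathcal M$, let $u_{t,y}$ be the minimizer over $V$, of least $\mathbb L_2$ norm, of
$$u\mapsto\sum_{\xi\text{ awake at }y}w_{\xi,t}\|u-\Pi_\xi u\|_2^2 .$$
For an expert awake at $\mathbf Y_t$, put $u=u_{t,\mathbf Y_t}$ and $\psi=\Pi_\xi u-u$, and update
$$w_{\xi,t+1}=w_{\xi,t}\big(1+\gamma(\psi(\mathbf X_t)-\langle\psi,u\rangle)\big).\tag{3.1}$$
The other weights are unchanged. Finally, let $u_y=n'^{-1}\sum_tu_{t,y}$.

**Step 3: a list of candidates.** Let $\mathcal K$ be the set of $f\in V$ satisfying two conditions:

- $(f-\widetilde g_m)^*_{j,l}\le2\eta^m_{j,\lceil l/4\rceil}$ for all $j\le J$ and all $l$;
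- for some $A$, each absolute coefficient of $f$ is at most the larger of the corresponding absolute coefficients of $\widetilde g_m$ and $\check g_A$.

This set is compact and contains $\widetilde g_m$. Take an ordering $y_1,\dots,y_K$ of $\mathcal M$. The list consists of $\widetilde g_m$, with weight $\pi=1$, and of functions $f_{t,i}$, with weights $\pi=(ti)^{-2}$, for $1\le t\le K$ and $1\le i\le\lceil4H^2n_m\rceil$. The weights sum to less than 4.

If $p\le2$, set $f_{t,i}=u_{y_t}$. If $p>2$, let $f_{t,i}$ be the first component of a minimizer of
$$\|u_{y_t}-f-h\|_p\quad\text{over }(f,h)\in\mathcal K\times V\text{ with }\|h\|_2^2\le i/n_m .$$

**Step 4: selection.** For two candidates $f,f'$, let $\mathcal B,\mathcal B'$ be the intersections with $\mathcal F$ of the closed $\mathbb L_p$ balls of radius $\|f-f'\|_p/(4U)$ centred at $f$ and $f'$. Let $(u,u')\in\mathcal B\times\mathcal B'$ be a closest pair in $\mathbb L_2$, and put $\psi=u'-u$. On the third part, compute
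$$W(f,f')=\gamma\sum_t\mathbf 1_{\{\mathbf Y_t=m\}}\Big(\psi(\mathbf X_t)-\Big\langle\psi,\frac{u+u'}2\Big\rangle\Big).$$
Set $W=-\infty$ if only $\mathcal B'$ is empty, $W=+\infty$ if only $\mathcal B$ is empty, and $W=0$ if both are. The same closest pair is used in both directions, so $W$ is antisymmetric.

Say that $f'$ *beats* $f$ if $W(f,f')\ge\ln(\pi_f/\pi_{f'})$. Select a candidate $\widehat f$ minimizing
$$R(f)=\max\{\|f-f'\|_p: f'\text{ beats }f\}.$$
Truncate $\widehat f$ pointwise to $[0,H]$. The estimator $\widehat g$ is the average of the result over all orderings of $\mathcal M$.

**The rates.** Put
$$\alpha=\begin{cases}1/2,&p\le2,\\[2pt] \dfrac{s-d/r+d/p}{2\sigma},&p>2,\end{cases}\qquad\qquad \zeta=1-\frac{d(p-2)}{2r\sigma}.$$
The sign of $\zeta$ is that of $2rs-d(p-r)$. For $a\ge1$ and $1\le x\le\infty$, let $D=a^{d/(2s+d)}$ and $\bar x=\min(x,D)$. Define
$$\Lambda=\begin{cases}1,&p\le2,\\ \min\{\bar x,\ln(eD/\bar x)\},&p>2,\ \zeta>0,\\ \min\{\bar x,\ln(eD)\},&\zeta\le0,\end{cases}$$
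$$\Gamma(a,x)=\begin{cases}(\bar x/a)^{p/2},&p\le2,\\ (\Lambda/a)^{\alpha p}(\bar x/\Lambda)^{\zeta},&p>2,\ \zeta>0,\\ (\Lambda/a)^{\alpha p}\big(\ln(e\bar x/\Lambda)\big)^{(1-r/q)_+},&\zeta=0,\\ (\Lambda/a)^{\alpha p},&\zeta<0.\end{cases}\tag{3.2}$$
Multiplying $a$ or $x$ by a bounded factor changes $\Gamma$ by a bounded factor. Finally, let $\Theta(a)=\Gamma(a,\infty)$, so that
$$\Theta(a)\asymp\begin{cases}a^{-sp/(2s+d)},&\zeta>0,\\ (\ln(ea)/a)^{\alpha p}(\ln(ea))^{(1-r/q)_+},&\zeta=0,\\ (\ln(ea)/a)^{\alpha p},&\zeta<0.\end{cases}$$

**Theorem 3.1.** *Let $N=n\rho_m\ge1$. For a nonempty $A\subset\mathcal M$, put*
$$k=|A|,\qquad N_A=n\min_{y\in A}\rho_y,\qquad b=\max_{y\in A}\|g_y-g_m\|_p,\qquad x_A=\max\Big(1,\frac N{N_A}\Big)\ln\frac{eK}k,$$
*and suppose that $kN_A\ge1$. Assume that $g_y\in\mathbf B^s_{r,q}(M)$, with $s>d/r$, for all $y\in\mathcal M$. If $p\le2$, assume this only for $y\in A\cup\{m\}$. Then*
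$$E\|\widehat g-g_m\|_p^p\le C\min\big\{\Theta(N),\ b^p+\Theta(kN_A)+\Gamma(N,x_A)\big\},$$
*where $C$ depends only on $p,s,r,q,M$ and the basis.*

Taking $\mathcal M=\{m\}$ gives the rates of Theorem 3.1 of Chesneau and Doosti (2016), or better ones, under their assumptions and without knowledge of the constants in their (B1) and (B2). The logarithm disappears when $\zeta>0$. When $\zeta=0$, their extra exponent $(p-2r/q)_+$ becomes $(1-r/q)_+$. The main gain, however, comes from larger sets $A$, and the next theorem shows that it is exact.

Let $\mathcal G(k,b)$ be the class of families of densities $(g_y)_{y\in\mathcal M}$ in $\mathbf B(M)$ such that at least $k$ categories, $m$ included, satisfy $\|g_y-g_m\|_p\le b$.

**Theorem 3.2.** *Let $s>d/r$ and $M>\|1\|_{\mathbf B}$. Suppose that $n\rho_y\ge1$ and $\rho_y\le c_1\rho_{y'}$ for all $y,y'\in\mathcal M$. Then, for all $1\le k\le K/2$ and $b\ge0$,*
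$$\inf_{g^\dagger}\sup_{\mathcal G(k,b)}E\|g^\dagger-g_m\|_p^p\ \asymp\ \Theta(kN)+\Gamma\Big(N,\ln\frac{eK}k\Big)+\min\{b^p,\Theta(N)\},$$
*where the infimum is over all estimators. The constants depend only on $p,s,r,q,M,c_1$ and the basis. The estimator $\widehat g$ attains this rate.*

The last result explains why, for $p>2$, smoothness is assumed for the other categories too.

**Proposition 3.3.** *Let $p>2$, $M>\|1\|_{\mathbf B}$, $\alpha'>\alpha$ and $C_1>0$. Suppose that an estimator has risk at most $C_1N^{-\alpha'p}$ whenever $g_m=1$ and all $g_y$ lie in $\mathbf B(M)$. If $N$ is large enough, its risk is at least $c(\ln N/N)^{\alpha p}$ in some model where all $g_y$ equal the same element of $\mathbf B(M)$.*

The constant density has every smoothness. So an estimator that always adapted to the smoothness of $g_m$ alone would satisfy this hypothesis. For equiprobable categories and large $K$ and $N$, it could not achieve the bound $\Theta(KN)+N^{-\alpha p}$ given by $A=\mathcal M$.

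## 4. A short study of the rates

Take $K$ equiprobable categories, so that $N=n/K$, and let $b=0$.

**Polynomially many categories.** If $2\le K/k\le N^C$, the minimax rate is
$$\Theta(kN)+\Big(\frac{\ln(eK/k)}N\Big)^{\alpha p}.$$
The second term depends only on the proportion $k/K$ of similar categories. For $p>2$ it has the exponent of the sparse zone, even when the first term is in the dense zone.

**A fixed proportion of similar categories.** For $k=K/2$, the rate is $\Theta(n)+(K/n)^{\alpha p}$. If $p\le2$, the rate of the full sample is attained as long as $K\le n^{d/(2s+d)}$. For example, with $d=1$, $s=p=2$ and $K=n^{1/5}$, the risk is of order $n^{-4/5}$, whereas category $m$ alone gives at best $n^{-16/25}$. If $\zeta<0$, pooling can remove the logarithm in $\Theta(N)$ but cannot improve the power of $N$.

**Very many categories.** Let $p>2$, and let $x=\ln(eK/k)$ grow beyond $\ln N$. The price $\Gamma(N,x)$ stops growing if $\zeta<0$, and grows at most like a power of $\ln x$ if $\zeta=0$. If $\zeta>0$, it grows like $x^\zeta$ up to a logarithm. In all cases it has reached $\Theta(N)$ when $x=N^{d/(2s+d)}$.

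## 5. Proofs

The constants $c,C$ may change from line to line and depend only on the parameters listed in the theorems. We will use that $\Gamma(a,x)\ge a^{-p/2}$, that $(\ln(ea)/a)^{\alpha p}\le C\Theta(a)$, and that $\Theta(a')\le C\Theta(a)$ for $a'\ge a$.

### 5.1. A deterministic bound

For $a\ge1$ and $0\le x\le\infty$, let $\mathcal H(a,x)$ be the set of $h$ such that, for some nonnegative sequence $\mu$ with $\|\mu\|_{\ell_q}\le1$ and all $j,l$,
$$h^*_{j,l}\le\min\bigg\{\mu_j2^{-j\sigma}l^{-1/r},\ \sqrt{\frac{\ln(eQ_j/l)+\ln(ea)/l}{a}},\ \sqrt{\frac{x}{al}}\bigg\}.$$
By (2.1), sums and differences of two elements belong to $C\mathcal H(a,x)$.

**Lemma 5.1.** *Let $h\in\mathcal H(a,x)$. If $p>2$, then $\|h\|_p\le C(x/a)^\alpha$, and $\|h\|_p^p\le C\Gamma(a,x)$ when $x\ge1$. For every $p\ge1$, $\|h\|_p^p\le C\Theta(a)$.*

*Proof.* The case $p\le2$ follows from the case $p=3$, for which $\zeta>0$. So let $p>2$. Then $\zeta\le1<\alpha p$.

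Suppose that $h^*_{j,l}\le\lambda_l$ for all $j$. Group the ranks dyadically and sum the geometric series in $j$, using $0<d(1/2-1/p)<\sigma$. This gives
$$\|h\|_p\le C\sum_{l=1,2,4,\dots}l^{1/p}\sum_j2^{jd(1/2-1/p)}\min\{2^{-j\sigma}l^{-1/r},\lambda_l\}\le C\sum_{l=1,2,4,\dots}l^{\zeta/p}\lambda_l^{2\alpha}.\tag{5.1}$$
The choice $\lambda_l^2=x/(al)$ proves the first claim.

Now let $x\ge1$. For every $l>0$,
$$a2^{-2j\sigma}l^{-2/r}=(l/2^{jd})^{2\sigma/d}(D/l)^{(2s+d)/d}.\tag{5.2}$$
If $l\le D$, either (5.2) is at most 1 or $\ln(eQ_j/l)\le C\ln(eD/l)$. Moreover, $\ln(ea)/l\le C\ln(eD/l)\le CD/l$ in this range. If $D<l\le Q_j$, then (5.2) is at most $CD/l$. In all cases,
$$a(h^*_{j,l})^2\le C\min\{\ln(e+D/l),\ \bar x/l\}.\tag{5.3}$$
Put $T=\bar x/\Lambda\ge1$.

*Case $\zeta>0$.* In (5.1), use $\lambda_l^2=C\bar x/(al)$ for $l\ge T$. If $l<T$, then $\Lambda=\ln(eD/\bar x)$ and $\ln(eD/l)=\Lambda+\ln\Lambda+\ln(T/l)$. We may therefore use $\lambda_l^2=C\Lambda\ln(eT/l)/a$ for these $l$. Both sums are at most $CT^{\zeta/p}(\Lambda/a)^\alpha$.

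*Case $\zeta<0$.* Use $\lambda_l^2=C\Lambda/a$ for all $l$.

*Case $\zeta=0$.* Here $d(p/2-1)=\sigma r$ and $2\alpha p=p-r$. We use the Temlyakov property, as in Kerkyacharian and Picard (2000): for a finite set $E$ of basis elements,
$$\Big\|\sum_{\Psi\in E}|\Psi|\Big\|_p^p\le C\sum_{\Psi\in E}2^{j(\Psi)d(p/2-1)},$$
where $j(\Psi)$ is the level of $\Psi$. Indeed, at each point the sum is at most $C2^{jd/2}$, with $j$ the finest level present at that point.

By (5.3), all coefficients of $h$ are bounded by $\lambda=C\sqrt{\Lambda/a}$. For $i\ge0$, let $h^{(i)}$ retain those with absolute value in $(2^{-i-1}\lambda,2^{-i}\lambda]$, and put $w_j=(2^{j\sigma-i}\lambda)^r$. At level $j$ there are at most $C\min\{\mu_j^r/w_j,4^iT\}$ of them, and none unless $w_j\le C$. Hence
$$\|h^{(i)}\|_p^p\le C(2^{-i}\lambda)^{p-r}\sum_{j:\,w_j\le C}\min\{\mu_j^r,4^iTw_j\}.$$
The levels with $4^iTw_j\le1$ contribute at most $C$ to the last sum. There are at most $C(i+\ln(eT))$ other levels. By Hölder's inequality, they contribute at most $C(i+\ln(eT))^{(1-r/q)_+}$. Summing $\|h^{(i)}\|_p$ over $i$ ends the proof. □

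### 5.2. The pooled estimators

Let $\bar g_y$ be the projection of $g_y$ onto $V$, and let $\bar g_A=\sum_{y\in A}(n_y/n_A)\bar g_y$.

**Lemma 5.2.** *Suppose that $g_y\in\mathbf B(M)$ for $y\in A$, and let $f$ be the estimator of Step 1 with parameters $A$ and $x$. Given the labels of the first part, with probability at least $1-e^{-x}$, for all $j\le J$ and all $l$,*
$$f\in\mathbf B(2M),\qquad(f-\bar g_A)^*_{j,l}\le2\eta_{j,\lceil l/4\rceil},\qquad\eta_{j,l}\le C\big(\sqrt{v_{j,l}}+2^{jd/2}v_{j,l}\big).$$
*On this event, every $h\in V\cap\mathbf B(C)$ with $h^*_{j,l}\le C\eta_{j,\lceil l/8\rceil}$ satisfies $h^*_{j,l}\le C\sqrt{v_{j,l}}$.*

*Proof.* Write $P_A$ for the conditional expectation of $\mathbb P_A$. Fix $\psi\in\mathcal T_{j,l}$, and put $S=c_02^{jd/2}$ and $\delta=lv_{j,l}$. Then $|\psi|\le S$ and $P_A\psi^2\le Cl$. By Lemma A.1, except with probability $3e^{-n_A\delta}$,
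$$\mathbb P_A\psi-P_A\psi\le\sqrt{2\delta P_A\psi^2}+2S\delta,\qquad|\mathbb P_A\psi^2-P_A\psi^2|\le\tfrac12P_A\psi^2+2S^2\delta .$$
Since $|\mathcal T_{j,l}|\le(2eQ_j/l)^l$, the total failure probability is at most
$$3e^{-x}\sum_{j,l}(2eQ_j/l)^{-2l}\le3e^{-x}\sum_jQ_j(2eQ_j)^{-2}\le e^{-x}.$$
The inequality for $\psi^2$ gives the bound on $\eta_{j,l}$. The two inequalities together give
$$\mathbb P_A\psi-P_A\psi\le2\sqrt{\delta\,\mathbb P_A\psi^2}+5S\delta\le l\eta_{j,l}.$$
So the $l$-th largest error of the empirical coefficients at level $j$ is at most $\eta_{j,l}$.

By (2.1), the empirical coefficient of rank $l$ is at most $(\bar g_A)^*_{j,\lceil l/2\rceil}+\eta_{j,\lceil l/2\rceil}$ in absolute value. Thus $f^*_{j,l}\le(\bar g_A)^*_{j,\lceil l/2\rceil}$, and $f\in\mathbf B(2M)$. The thresholds are nonincreasing in $l$, so the $l$-th largest change caused by thresholding is at most $\eta_{j,\lceil l/2\rceil}$. Another use of (2.1) bounds $f-\bar g_A$.

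For the last claim, combine $h^*_{j,l}\le C2^{-jd/2}$, $\min\{2^{-jd/2},2^{jd/2}v\}\le\sqrt v$ and $v_{j,\lceil l/8\rceil}\le Cv_{j,l}$. □

### 5.3. Aggregation

Let $\psi\in\mathcal F-\mathcal F$ and $u\in\mathcal F$, and put $Z=\psi(\mathbf X)-\langle\psi,u\rangle$. Always $|\gamma Z|\le1/4$. If $\mathbf X$ has a density bounded by $H$, then $EZ^2\le4H^2\|\psi\|_2^2$, that is,
$$\gamma^2EZ^2\le\gamma\|\psi\|_2^2/4.\tag{5.4}$$

**Lemma 5.3.** *Condition on the first part. All $u_y$ belong to $\mathcal F$. If $\xi=(A,i)$ is such that $g_y\le H$ and $\bar g_y\in\mathcal C_\xi$ for all $y\in A$, then*
$$E\exp\Big(\frac{\gamma n'}2\sum_{y\in A}\rho_y\|u_y-\Pi_\xi u_y\|_2^2\Big)\le\frac1{w_{\xi,1}}.$$

*Proof.* The first order condition for $u=u_{t,y}$ is $\sum_{\xi'\text{ awake at }y}w_{\xi',t}(\Pi_{\xi'}u-u)=0$. Thus $u$ is a convex combination of points of $\mathcal F$, or is 0 if no expert is awake. By induction, all weights stay positive. The same condition shows that (3.1) preserves their sum. Hence every weight is at most 1.

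Let $y\in A$, $u=u_{t,y}$ and $\psi=\Pi_\xi u-u$. Given the past and $\mathbf Y_t=y$, convexity of $\mathcal C_\xi$ gives
$$EZ=\langle\psi,\bar g_y-\Pi_\xi u\rangle+\|\psi\|_2^2\ge\|\psi\|_2^2 .$$
For $|z|\le1/4$ we have $(1+z)^{-1}\le1-z+2z^2$. With (5.4), this yields $E(1+\gamma Z)^{-1}\le1-\gamma\|\psi\|_2^2/2$.

Put $G_t=\sum_{y\in A}\rho_y\|u_{t,y}-\Pi_\xi u_{t,y}\|_2^2$, which depends only on the past. Averaging over $\mathbf Y_t$ gives $E(w_{\xi,t}/w_{\xi,t+1}\mid\text{past})\le e^{-\gamma G_t/2}$. Therefore
$$E\Big(e^{\gamma\sum_tG_t/2}\,\frac{w_{\xi,1}}{w_{\xi,n'+1}}\Big)\le1 .$$
Conclude with $w_{\xi,n'+1}\le1$ and the convexity of the squared distance to $\mathcal C_\xi$. □

### 5.4. Proof of Theorem 3.1

By convexity of the loss, we may take the ordering in Step 3 to be uniformly random and independent of the data. Put $a=kN_A\le n$ and
$$\omega(x)=\begin{cases}\sqrt{x/N},&p\le2,\\ \sup_{h\in\mathcal H(N,x)}\|h\|_p,&p>2,\end{cases}\qquad\quad\varepsilon=b+\Theta(a)^{1/p}+\omega(x_A).$$
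The function $\omega$ is nondecreasing, $\omega(tx)\le\sqrt t\,\omega(x)$ for $t\ge1$, and $\omega(x)\le C(x/N)^\alpha$. Also $\min\{\Theta(N),\omega(x_A)^p\}\le C\Gamma(N,x_A)$, by Lemma 5.1 if $p>2$ and by definition otherwise. It is therefore enough to prove
$$E\|\widehat g-g_m\|_p^p\le C\min\{\Theta(N),\varepsilon^p\}+CN^{-p/2}.\tag{5.5}$$

*Reductions.* Since $0\le\widehat g\le\ln(e+n_m)$, we have $E\|\widehat g-g_m\|_p^{2p}\le CN$. So we may assume that $N$ exceeds a large constant $N_0$. By the Cauchy–Schwarz inequality, we may also discard events of probability $CN^{-2p}$.

We further assume that $a\ge N$ and $b\le b_0$, for a small constant $b_0>0$. The set $\{m\}$ satisfies both conditions and gives the bound $C\Theta(N)$. That bound implies (5.5) for any $A$ violating one of them.

*The first part.* By Lemmas A.1 and 5.2, outside an event of probability $CN^{-2p}$,

- $N/10\le n_m\le N$ and $n_A\ge a/10$;
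- the conclusions of Lemma 5.2 hold for $\widetilde g_m$ and $\widetilde g_A$;
- if $p>2$, they hold for all $\check g_{A'}$, $A'\subset\mathcal M$, because $\sum_{A'}e^{-\Delta(A')}\le1$.

Fix such a first part. As $x_0\le C\ln(eN)$, we have
$$\widetilde g_m-\bar g_m\in C\mathcal H(N,\infty),\qquad\widetilde g_A-\bar g_A\in C\mathcal H(a,\infty).$$
The coefficients of $g_m$ above level $J$ are at most $Mn^{-1/2}$, so $g_m-\bar g_m\in C\mathcal H(a,\infty)$ too. Lemma 5.1 and the boundedness of the projection give, for $y\in A\cup\{m\}$ and a constant $C_2\ge1$,
$$\|g_m-\bar g_m\|_p^p\le C\Theta(a),\qquad\|\widetilde g_A-\bar g_y\|_p\le\varepsilon_1:=C_2\big(b+\Theta(a)^{1/p}\big).\tag{5.6}$$

For the same $y$, let $h$ be $\widetilde g_m-g_y$ or $\widetilde g_m-\bar g_y$. By (5.3) and $\|g_y-g_m\|_1\le b$,
$$\|h\|_\infty\le C\sum_j2^{jd/2}\min\big\{2^{-j\sigma},\ \sqrt{\ln(eN)/N}+2^{jd/2}b\big\}.$$
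This tends to zero as $N\to\infty$ and $b\to0$. We can thus choose $N_0$ and $b_0$ so that $\varepsilon_1\le1/2$, $H\le C$, and $g_y\le H$ and $\bar g_y\in\mathcal F$ for $y\in A\cup\{m\}$.

*The set $\mathcal K$, for $p>2$.* Every $f\in\mathcal K$ lies in $\mathbf B(4M)$ and satisfies $(f-\bar g_m)^*_{j,l}\le4\eta^m_{j,\lceil l/8\rceil}$. By Lemma 5.2,
$$\mathcal K-\bar g_m\subset C\mathcal H(N,\infty).\tag{5.7}$$

We need an interpolation inequality. Let $h\in C\mathcal H(N,\infty)$, and suppose that each of its absolute coefficients is at most the sum of those of $h'$ and $h''$. Suppose also that $h''^*_{j,l}\le C\sqrt{x/(Nl)}$, which holds in particular if $\|h''\|_2^2\le Cx/N$. Then
$$\|h\|_p\le U\|h'\|_p+C\omega(x).\tag{5.8}$$
To see this, split each coefficient of $h$ into a part dominated by $h'$ and a remainder dominated by both $h$ and $h''$. The remainder lies in $C\mathcal H(N,x)$. For $p\le2$, (5.8) holds trivially whenever $h=h'+h''$ and $\|h''\|_2^2\le Cx/N$.

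Let $f^\circ$ be obtained by clipping each coefficient of $\bar g_m$ at the larger of the corresponding absolute coefficients of $\widetilde g_m$ and $\check g_A$. Each coefficient of $f^\circ$ lies between those of $\widetilde g_m$ and $\bar g_m$, so $f^\circ\in\mathcal K$. Also, $f^\circ-\bar g_m$ is dominated coefficientwise by $\check g_A-\bar g_m$.

Since $\Delta(A)/a\le Cx_A/N$, Lemma 5.2 lets us write $\check g_A-\bar g_A=h'+h''$, with $h'\in C\mathcal H(a,\infty)$ and $h''^*_{j,l}\le C\sqrt{x_A/(Nl)}$. Moreover, $\|\bar g_A-\bar g_m\|_p\le Cb$. By (5.7) and (5.8),
$$\|f^\circ-\bar g_m\|_p\le C\varepsilon.\tag{5.9}$$

*The list contains a good candidate.* Fix $z\ge1$. Take the expert $\xi$ with set $A$ and radius in $[\varepsilon_1,2\varepsilon_1)$. It exists because $a^{-1/2}\le\varepsilon_1\le1/2$, and its initial weight is at least $a^{-1/2}e^{-\Delta(A)}$.

By (5.6), Lemma 5.3 and Markov's inequality, with probability at least $1-e^{-z}$, at least $k/2$ categories $y\in A$ satisfy
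$$\|u_y-\Pi_\xi u_y\|_2^2\le C\,\frac{\Delta(A)+\ln a+z}{a}\le\frac{x(z)}N,\qquad x(z)=C\Big(zx_A+\frac{N\ln(ea)}a\Big).$$
The properties of $\omega$ give $\omega(x(z))\le C\sqrt z\,\varepsilon$. For each such $y$,
$$u_y-\bar g_m=h'+h'',\qquad\|h'\|_p\le3\varepsilon_1,\qquad\|h''\|_2^2\le\min\{x(z)/N,\ 4H^2\}.$$
Except with a further probability $e^{-z}$, one such $y$ has position $t\le\lceil2zK/k\rceil$ in the random ordering. Take $i=\min\{\lceil x(z)\rceil,\lceil4H^2n_m\rceil\}$. We claim that $f=f_{t,i}$ satisfies
$$\|f-\bar g_m\|_p\le C\sqrt z\,\varepsilon,\qquad\ln(1/\pi_f)\le Cx(z).\tag{5.10}$$

The second bound is immediate, and so is the first when $p\le2$. When $p>2$, the pair $(f^\circ,h'')$ is feasible in Step 3. By (5.9), it has objective value at most $C\varepsilon$, and hence so does the minimizer $(f,h)$. Write
$$f-\bar g_m=\big[h'-(u_y-f-h)\big]+\big[h''-h\big].$$
The first bracket has $\mathbb L_p$ norm at most $C\varepsilon$. The second has squared $\mathbb L_2$ norm at most $Cx(z)/N$. Now (5.7) and (5.8) give (5.10).

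*Selection.* Condition on the list, and fix any candidate $f$. Consider a candidate $f'$ with $\|f-f'\|_p\ge4U\|f-\bar g_m\|_p$. Then $\bar g_m\in\mathcal B$. If $\mathcal B'$ is empty, $f'$ does not beat $f$. Otherwise $u$ is the projection of $u'$ onto $\mathcal B$, so $\langle\psi,\bar g_m-u\rangle\le0$.

Under $g_m$, the variable $Z=\psi(\mathbf X)-\langle\psi,(u+u')/2\rangle$ therefore has mean at most $-\|\psi\|_2^2/2$. Since $e^{\gamma Z}\le1+\gamma Z+\gamma^2Z^2$, (5.4) gives $Ee^{\gamma Z}\le1-\gamma\|\psi\|_2^2/4$. Hence
$$P(f'\text{ beats }f)\le\frac{\pi_{f'}}{\pi_f}\exp\big(-\gamma N\|\psi\|_2^2/20\big).$$
By a union bound, with probability at least $1-4e^{-z}$, every such $f'$ that beats $f$ has $N\|\psi\|_2^2\le C(\ln(1/\pi_f)+z)$.

Now $f'-f-\psi$ has $\mathbb L_p$ norm at most $\|f-f'\|_p/(2U)$. For $p>2$, (5.7) also gives $f'-f\in C\mathcal H(N,\infty)$. So (5.8) yields
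$$\|f-f'\|_p\le\tfrac12\|f-f'\|_p+C\omega\big(\ln(1/\pi_f)+z\big).$$
This bounds $R(f)$. One of $f$ and $\widehat f$ beats the other, so $\|\widehat f-f\|_p\le\max\{R(f),R(\widehat f)\}=R(f)$. Consequently,
$$\|\widehat f-\bar g_m\|_p\le C\|f-\bar g_m\|_p+C\omega\big(\ln(1/\pi_f)+z\big).\tag{5.11}$$

*Conclusion.* Apply (5.11) to the candidate in (5.10). With probability at least $1-6e^{-z}$, we get $\|\widehat f-\bar g_m\|_p\le C\sqrt z\,\varepsilon$. Applied to $f=\widetilde g_m$, (5.11) gives $\|\widehat f-\bar g_m\|_p\le C\sqrt z\,\Theta(N)^{1/p}$ with probability at least $1-4e^{-z}$. Truncation to $[0,H]$ does not increase the distance to $g_m$. Integrating these two tail bounds and using (5.6) proves (5.5). □

### 5.5. Proof of Theorem 3.2

For the upper bound, apply Theorem 3.1 to a set of $k$ categories within distance $b$ of $g_m$.

For the lower bound, take $T$ blocks. Block $t$ consists of $L\ge2$ wavelets of one level $j_t>\tau$, and all $TL$ supports are disjoint. The *block family* of amplitude $\kappa$ is the set of the $L^T$ functions $1+\kappa(\Psi_1+\dots+\Psi_T)$, with $\Psi_t$ in block $t$. Put
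$$S=\kappa^p\sum_t2^{j_td(p/2-1)}.$$
Every member $g$ has integral one and satisfies $\|g-1\|_p^p\asymp S$.

**Lemma 5.4.** *For $a\ge1$ and $1\le x\le\infty$, there is a block family of densities in $\mathbf B(M)$, all at least $1/2$, such that*
$$L^T\le\max(2,e^{x/4}),\qquad64c_1a\kappa^2\le\ln L,\qquad S\ge c\,\Gamma(a,x).$$

*Proof.* Put $L=\max(2,\lfloor e^{\Lambda/4}\rfloor)$, $\lambda=\sqrt{\Lambda/a}$ and $\kappa=\epsilon\lambda$, with a small constant $\epsilon>0$. Then $c\Lambda\le\ln L\le\Lambda$, which gives the second inequality. The first holds if $T\le\max\{1,\bar x/(4\Lambda)\}$.

Let $T_j$ be the number of blocks at level $j$. For small $\epsilon$, the members lie in $\mathbf B(M)$ and are at least $1/2$ provided that
$$\big\|(\lambda2^{j\sigma}T_j^{1/r})_{j:\,T_j>0}\big\|_{\ell_q}\le C.\tag{5.12}$$
When a single level is used, it is enough to check $2^{jd}\ge cTL$. Raising $j$ by a constant then makes room for the disjoint supports.

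*Case $p\le2$.* Take $T=\max(1,\lfloor\bar x/4\rfloor)$ and $2^{jd}\asymp T$. Since $T\le D$, (5.2) gives (5.12). Also $S\asymp(\bar x/a)^{p/2}$.

*Case $p>2$, $\zeta>0$.* Take $T=\max\{1,\lfloor\bar x/(4\Lambda)\rfloor\}$ and $2^{-j\sigma}\asymp\lambda T^{1/r}$, so that (5.12) holds. By (5.2), $2^{jd}/T\ge cD/(T\Lambda)\ge cD/\bar x\ge cL$. Also $S\asymp\lambda^{2\alpha p}T^\zeta$.

*Case $\zeta\le0$.* Take $T=1$ and $2^{-j\sigma}\asymp\lambda$. By (5.2), $2^{jd}\ge cD/\Lambda\ge cL$, and $S\asymp\lambda^{2\alpha p}$. This suffices unless $\zeta=0$, $q>r$ and $T_*=\bar x/\Lambda$ exceeds a large constant.

In that remaining case, $\Lambda=\ln(eD)$ and $D\ge T_*$ is large. Put $w_j=(2^{-j\sigma}/\lambda)^r$, and use the levels with $T_*^{1/4}\le w_j\le T_*^{1/2}$. Their number is $I\asymp\ln T_*\le C\Lambda$. Take $T_j=\lfloor w_jI^{-r/q}\rfloor\ge1$. Then (5.12) holds and $\sum_jT_j\le CT_*^{1/2}\le T_*/4$.

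By (5.2), $2^{jd}/w_j\ge D/(w_j\Lambda)\ge D^{1/2}/\Lambda$. This exceeds any fixed multiple of $IL$ when $D$ is large. So the blocks of each level fit into their own slab of width $1/I$. Finally,
$$S\asymp\lambda^p\sum_jT_j2^{j\sigma r}\asymp\lambda^{p-r}I^{1-r/q}\asymp\Gamma(a,x).\qquad\square$$

Let $\mathcal E\ni m$ be a set of categories with $n\sum_{y\in\mathcal E}\rho_y\le c_1a$. Give all of them the same uniformly chosen member of this family, and keep the other densities fixed. If two members differ in one block, the Kullback–Leibler divergence between the laws of the sample is at most $4c_1a\kappa^2\le(\ln L)/16$. Here we bound the divergence of one observation by the $\chi^2$ divergence.

On the support of block $t$, the $L$ possible restrictions have mutual $\mathbb L_p$ distances at least $c\kappa2^{j_td(1/2-1/p)}$. Condition on the other blocks and apply Lemma A.2 to the restriction nearest to the estimator. Summing over $t$ shows that every estimator has average risk at least $cS$. We use this in three ways.

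1. Take $|\mathcal E|=k$, $a=kN$ and $x=\infty$, with all other densities equal to 1. This gives the lower bound $c\Theta(kN)$.
2. Take $\mathcal E=\{m\}$, $a=N$ and $x=\infty$, with all other densities equal to 1. Decrease $\kappa$ if necessary, so that $\|g_m-1\|_p\le b$. This gives $c\min\{b^p,\Theta(N)\}$.
3. Take $\mathcal E=\{m\}$, $a=N$ and $x=\ln(eK/k)$. Since $K/k\ge2$, the family has at most $\lfloor K/k\rfloor$ members. Assign each member, once and for all, to its own $k-1$ categories other than $m$, and give the remaining categories the density 1. Whichever member $g_m$ is, $k$ categories share it. This gives $c\Gamma(N,\ln(eK/k))$.

All these models belong to $\mathcal G(k,b)$, and the theorem follows. □

### 5.6. Proof of Proposition 3.3

We use a change of measure in the manner of Brown and Low (1996). Let $\lambda=\sqrt{\ln N/N}$ and $g=1+\epsilon\lambda\Psi$, where $\Psi$ is a wavelet of level $j$ with $2^{-j\sigma}\asymp\lambda$. Choose $\epsilon$ so small that $g$ is a density in $\mathbf B(M)$ and $\epsilon^2<p(\alpha'-\alpha)$. Then $\|g-1\|_p\asymp\lambda^{2\alpha}$.

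Under $P_1$, let all densities equal $g$. Under $P_0$, replace only $g_m$ by 1. We have
$$E_0(dP_1/dP_0)^2=(1+\rho_m\epsilon^2\lambda^2)^n\le N^{\epsilon^2}.$$
Let $\Omega$ be the event that the estimator is at $\mathbb L_p$ distance at least $\|g-1\|_p/2$ from 1. Markov's inequality gives $P_0(\Omega)\le CN^{-p(\alpha'-\alpha)}$. By the Cauchy–Schwarz inequality, $P_1(\Omega)\le1/2$ for large $N$. Outside $\Omega$, the estimator is at distance at least $\|g-1\|_p/2$ from $g$, which proves the claim. □

## Appendix

We recall two classical inequalities.

**Lemma A.1** (Bernstein's inequality; see Petrov, 1995). *Let $Z_1,\dots,Z_n$ be independent and centred, with $|Z_i|\le S$ and $n^{-1}\sum_iEZ_i^2\le v$. For $\delta>0$,*
$$P\Big(\frac1n\sum_iZ_i>\sqrt{2v\delta}+S\delta\Big)\le e^{-n\delta}.$$

**Lemma A.2** (see Tsybakov, 2009, Chapter 2). *If $L\ge2$ probability measures have pairwise Kullback–Leibler divergences at most $(\ln L)/16$, then every rule for choosing among them has average error probability at least $1/4$.*

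Lemma A.2 follows from Fano's inequality when $L\ge3$ and from Pinsker's inequality when $L=2$.
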